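\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\order}[1]{\mathcal{O}\!\left(#1\right)}

\begin{document}

\title{A Short Regret Analysis of Randomized Certainty Equivalence in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirani Faradonbeh gave the bound $\order{d^2\sqrt T\log T}$ for the regret of randomized certainty equivalence in an unknown continuous-time linear-quadratic system of total dimension $d$. We give a short, self-contained proof, for the same algorithm and under the same assumptions. It rests on two elementary lemmas and a comparison of determinants, and it needs neither optimality manifolds nor self-normalized martingale inequalities. The argument also improves the conclusion: almost surely, the regret is $o(\sqrt T\log^{\delta}T)$ for every $\delta>0$.
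\end{abstract}

\section{Introduction}

A linear stochastic differential equation with a quadratic cost is the basic model for learning to control in continuous time. When its drift is unknown, a simple policy is to fit the drift by least squares, add a small random matrix, and apply the feedback that would be optimal for the result. This is randomized certainty equivalence. The main theorem of Shirani Faradonbeh~\cite[Theorem~2]{source} states that its regret on a single trajectory is $\order{d^2\sqrt T\log T}$, provided that the applied feedbacks stabilize the plant.

In discrete time, square-root regret is known for optimism~\cite{abbasi}, input noise~\cite{mania}, and randomized estimates~\cite{ftm}. In continuous time, the work closest to~\cite{source} is its companion~\cite{companion}, whose algorithm uses a slightly larger perturbation and projects the estimates onto a stabilizing set. Thompson sampling is analyzed in~\cite{thompson}, and a recent policy with excitation added to the input in~\cite{comprehensive}. The proof in~\cite{source} follows the geometric approach of~\cite{ftm}. It imports five lemmas from~\cite{companion}: a regret formula obtained by policy differentiation, a self-normalized martingale bound, Lipschitz continuity of the gain, convergence of the empirical state covariance, and the dimension of the level sets of the gain.

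The central difficulty is to show that the policy explores. Randomness is added to the parameters, but the data depend on it only through the gain, which is a nonlinear and unbounded function of them. Moreover, until the estimates are known to converge, there is no bound on the gains and no uniform stability margin.

We resolve this with two observations. First, if the gain of a model $[A,B]$ barely excites a direction $v$, then the angle between $v$ and the kernel of $[A,B]$ is close to a number that depends on $v$ alone. The Riccati equation has disappeared from this condition, and a perturbed matrix rarely satisfies it. Second, the Cayley--Hamilton theorem turns the state in any stable episode into a stationary Gaussian process with finite memory, to which Chebyshev's inequality applies. Both observations hold globally, so one determinant inequality gives consistency together with the rate of exploration. Of the five lemmas above, only a local form of the Lipschitz property remains, and the implicit function theorem supplies it.

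The underlying tools are classical. The first observation comes from Kalman's return difference equality at frequency zero~\cite{kalman,anderson}. We combine it with a count of polynomial roots along lines, as used for example in~\cite{kane}. Filtering a linear system by a polynomial that annihilates its transition matrix is a known device in identification and prediction~\cite{laiwei86,tsiamis}. Tracking information through determinants is also standard~\cite{laiwei82,abbasi}, as is completing the square in the cost~\cite{anderson}.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:algo} describes the policy. The regret bound is stated in Section~\ref{sec:bound}, and the appendices contain its full proof.

\section{Problem Formulation: Linear-Quadratic Control with Unknown Drift}\label{sec:problem}

The state $x_t\in\R^p$ starts from a given $x_0$ and responds to the input $u_t\in\R^q$ through
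\begin{equation}\label{eq:dyn}
\dd x_t=(A_\star x_t+B_\star u_t)\,\dd t+C\,\dd W_t ,
\end{equation}
where $W$ is a standard Brownian motion in $\R^p$. Write $d=p+q$, $y_t=(x_t,u_t)\in\R^d$, and $\theta_\star=[A_\star,B_\star]$. The running cost is $x_t^\top Qx_t+u_t^\top Ru_t$, with known positive definite $Q,R$. We use $\norm{\cdot}$ for the Euclidean and operator norms, and call a matrix \emph{Hurwitz} if its eigenvalues have negative real parts. The following assumptions are those of~\cite{source}.

\begin{assump}\label{as:stab}
The pair $(A_\star,B_\star)$ is stabilizable, that is, $A_\star+B_\star K$ is Hurwitz for some $K$.
\end{assump}

\begin{assump}\label{as:noise}
The $p\times p$ matrix $C$ is invertible.
\end{assump}

For every stabilizable $\theta=[A,B]$, the equations
\begin{equation}\label{eq:riccati}
A^\top P+PA-PBR^{-1}B^\top P+Q=0,\qquad K=-R^{-1}B^\top P
\end{equation}
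have exactly one solution $(P_\theta,K_\theta)$ with $P$ symmetric and $A+BK$ Hurwitz~\cite{anderson}. Lebesgue-almost every $\theta$ is controllable, hence stabilizable. Denote the solution at $\theta_\star$ by $(P_\star,K_\star)$, and put $D_\star=A_\star+B_\star K_\star$.

The optimal policy is $u^\star_t=K_\star x^\star_t$, where $x^\star$ is the corresponding solution of~\eqref{eq:dyn}, with the same $x_0$ and $W$. The regret of a policy is
\[
\Reg(T)=\int_0^T\left(x_t^\top Qx_t+u_t^\top Ru_t-{x_t^\star}^\top Qx_t^\star-{u_t^\star}^\top Ru_t^\star\right)\dd t .
\]

\section{Randomized Certainty Equivalence: The Policy and Why It Explores}\label{sec:algo}

Fix update times $0=\tau_0<\tau_1<\cdots$ and constants $0<\underline\beta\le\overline\beta<\infty$ such that
\begin{equation}\label{eq:episodes}
(1+\underline\beta)\,\tau_n\le\tau_{n+1}\le(1+\overline\beta)\,\tau_n\qquad(n\ge1).
\end{equation}
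Thus $\log\tau_n$ is of order $n$. Let $\Phi_1,\Phi_2,\dots$ be $p\times d$ matrices whose entries are standard Gaussian variables, independent of one another and of $W$. Algorithm~\ref{alg} is the policy of~\cite{source}.

\begin{algorithm}[H]
\caption{Randomized certainty equivalence~\cite{source}}\label{alg}
\begin{algorithmic}[1]
\State Choose a stabilizable initial estimate $\theta_0$.
\For{$n=1,2,\dots$}
\State On $[\tau_{n-1},\tau_n)$, use $u_t=K_{n-1}x_t$, where $K_{n-1}=K_{\theta_{n-1}}$.
\State Set $V_n=\int_0^{\tau_n}y_ty_t^\top\dd t$, \ $\widehat\theta_n=\big(\int_0^{\tau_n}y_t\,\dd x_t^\top\big)^{\top}V_n^{-1}$, \ and \ $\theta_n=\widehat\theta_n+\tau_n^{-1/4}\Phi_n$.
\EndFor
\end{algorithmic}
\end{algorithm}

While $V_n$ is singular, $\widehat\theta_n$ may be any measurable function of the past, such as the pseudo-inverse estimate. We will see that this concerns only $n\le d$. Each $\theta_n$ with $n\ge1$ has a density, so $K_n$ is almost surely defined.

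Under a gain $K$, the data $y_t$ stay in the graph of $K$, which is the range of $L=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$. The orthogonal projection onto this graph is
\[
\Pi=L(L^\top L)^{-1}L^\top .
\]
We give $L$ and $\Pi$ the same subscript as $K$. Episode $k$ contributes at least a constant multiple of $\tau_k\Pi_k$ to $V_n$. For the least explored unit vector $v$, the perturbation keeps $\norm{\Pi_kv}$ from being much smaller than $\tau_k^{-1/4}$. So the episode provides information of order $\sqrt{\tau_k}$ in that direction. If the least eigenvalue of $\sum_{k<n}\tau_k\Pi_k$ were far below $\sqrt{\tau_n}$, each recent episode would have multiplied the determinant by a large factor. An upper bound on the determinant rules this out.

\section{Performance Analysis: Almost Sure Regret Bound}\label{sec:bound}

In~\cite{source} it is supposed that $A_\star+B_\star K_n$ is Hurwitz for every $n$. We work on the larger event
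\[
\mathcal E=\{A_\star+B_\star K_n\text{ is Hurwitz for all but finitely many }n\}.
\]
No stability margin is assumed, and no bound on the gains or the estimates.

\begin{thrm}\label{thm}
Let Assumptions~\ref{as:stab} and~\ref{as:noise} hold. Almost surely on $\mathcal E$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\lim_{T\to\infty}\frac{\Reg(T)}{\sqrt T\,\log^{\delta}T}=0\qquad\text{for every }\delta>0 .
\end{equation}
In particular, $\Reg(T)=\order{d^2\sqrt T\log T}$.
\end{thrm}

The last assertion is~\cite[Theorem~2]{source}. Its constant hides no dependence on the dimension, since~\eqref{eq:main} with $\delta=1$ gives $|\Reg(T)|\le d^2\sqrt T\log T$ for all large $T$. As in~\cite{source}, the statement is asymptotic: the time from which the bound holds is random and depends on the system.

One step of the original argument is deliberately avoided. The proof in~\cite{source} uses the claim that $\liminf_n\tau_n^{-1/2}\lambda_{\min}(V_n)>0$, obtained from the Borel--Cantelli lemma on windows of five episodes. The probability bound displayed there does not decay with $n$, so it does not give the required summability. We prove only that $\lambda_{\min}(V_n)\ge n^{-\delta}\sqrt{\tau_n}$ eventually. This suffices because only the last $\order{\log n}$ episodes contribute appreciably to the noise in $\widehat\theta_n$.

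\section{Concluding Remarks and Open Questions}

The regret bound for randomized certainty equivalence follows from an identity between two angles, a second-moment estimate for one episode, and a determinant inequality. These also reduce the factor $\log T$ to an arbitrarily small power of $\log T$.

We have not determined the exact almost sure order of the regret. Another question is whether $\mathcal E$ always has probability one, which would make the stability hypothesis unnecessary.

\appendices

\section*{Outline of the Appendices}

Appendix~\ref{app:main} derives Theorem~\ref{thm} from two lemmas, which are stated and proved in Appendix~\ref{app:aux}. Both appendices take $Q=I$ and $R=I$. To justify this, use the coordinates $Q^{1/2}x$ and $R^{1/2}u$. They preserve the regret, the assumptions, the event $\mathcal E$, and the form of the algorithm, except that each $\Phi_n$ is replaced by its image under a fixed invertible linear map. The $\Phi_n$ remain independent copies of a nondegenerate centered Gaussian matrix, which is all we use.

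In these coordinates, expanding the square and substituting~\eqref{eq:riccati} gives
\begin{equation}\label{eq:square}
\norm{u-K_\theta x}^2=\norm{y}^2+2x^\top P_\theta\,\theta y\qquad\text{for all }y=(x,u)\in\R^d .
\end{equation}
We also use three standard facts.
\begin{itemize}
\item[(F1)] The map $\theta\mapsto K_\theta$ is Lipschitz near $\theta_\star$. Indeed, the derivative of the Riccati equation in $P$ at $(\theta_\star,P_\star)$ is the invertible map $X\mapsto D_\star^\top X+XD_\star$. The implicit function theorem gives a smooth local solution, which is stabilizing by continuity and so equals $P_\theta$.

\item[(F2)] A continuous local martingale is $\order{\sqrt{T\log\log T}}$ almost surely on the event that its quadratic variation is $\order{T}$. This is the law of the iterated logarithm after a time change~\cite[Chapters II and V]{revuzyor}.

\item[(F3)] Almost surely, $\int_0^T\norm{x_t^\star}^2\dd t=\order{T}$ and $\sup_{t\le T}\norm{x_t^\star}=\order{T^{1/4}}$. Up to an exponentially decaying term, $x^\star$ is a stationary Ornstein--Uhlenbeck process. The first bound is the ergodic theorem. The second follows by Borel--Cantelli, since the supremum over a unit interval has a finite fourth moment.
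\end{itemize}

\section{Proof of Theorem~\ref{thm}}\label{app:main}

All $\order{\cdot}$ bounds below hold almost surely on $\mathcal E$, with finite random constants that do not depend on $n$, $k$, or $T$. We never condition on $\mathcal E$. Let $\mathcal F_k$ be generated by $(W_t)_{t\le\tau_k}$ and $\Phi_1,\dots,\Phi_{k-1}$, and define
\[
U_n=\sum_{k=1}^{n-1}\tau_k\Pi_k,\qquad
\lambda_n=\lambda_{\min}(U_n),\qquad
b_n=1+\max_{k\le n}\norm{\theta_k},\qquad
\varepsilon_n=\norm{\theta_n-\theta_\star}.
\]
Choose an $\mathcal F_k$-measurable unit eigenvector $v_k$ of $U_k$ for the eigenvalue $\lambda_k$. Lemma~\ref{lem:angle}, applied given $\mathcal F_k$ with $\sigma=\tau_k^{-1/4}$, provides a deterministic $c_0$ such that
\begin{equation}\label{eq:zeta}
\zeta_k=\frac{1}{1+\norm{\theta_k}}\left(\frac{\tau_k^{-1/4}}{\norm{\Pi_kv_k}}\right)^{1/2}
\quad\text{satisfies}\quad \E[\zeta_k\mid\mathcal F_k]\le c_0 .
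\end{equation}
In particular $\Pi_kv_k\ne0$ almost surely, so the rank of $U_k$ increases at every step until it is full. Hence $\lambda_n\ge\lambda_{d+1}>0$ for $n>d$. For these $n$, we measure the shortfall in exploration by
\[
Z_n=\max\left\{1,\ \max_{d<k\le n}\sqrt{\tau_k}/\lambda_k\right\}.
\]

\emph{Step 1: a rough error bound.}
Put $G_k=\int_{\tau_k}^{\tau_{k+1}}x_tx_t^\top\dd t$ and $M_k=\int_{\tau_k}^{\tau_{k+1}}x_t\,\dd W_t^\top$. Each $G_k$ is positive definite, since the quadratic variation $tCC^\top$ prevents $x$ from staying in a hyperplane. We have $V_n=\sum_{k<n}L_kG_kL_k^\top$, which is therefore invertible for $n>d$. By~\eqref{eq:dyn},
\[
\widehat\theta_n-\theta_\star=CS_n^\top V_n^{-1},\qquad\text{where } S_n=\sum_{k<n}L_kM_k .
\]
For large $k$, apply Lemma~\ref{lem:episode} to episode $k$, given $\mathcal F_k$ and $\Phi_k$, with $h=\tau_{k+1}-\tau_k$ and $N=k^2$. The probability that $A_\star+B_\star K_k$ is Hurwitz and a conclusion of the lemma fails is summable in $k$. By Borel--Cantelli, on $\mathcal E$ we have $\norm{G_k^{-1/2}M_k}=\order{k^{2p+2}}$ and $V_n\succeq c_1U_n$ for all $n$. Here the random constant $c_1>0$ absorbs the finitely many exceptional episodes.

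Let $\rho_n=\norm{V_n^{-1/2}S_n}$. Gaussian tails give $\norm{\Phi_n}^2=\order{\log n}$, so
\begin{equation}\label{eq:error}
\varepsilon_n^2=\order{\rho_n^2/\lambda_n+\tau_n^{-1/2}\log n}.
\end{equation}
Since $\norm{V_n^{-1/2}L_kG_k^{1/2}}\le1$ for $k<n$, we have $\rho_n\le\sum_{k<n}\norm{G_k^{-1/2}M_k}=\order{n^a}$, where $a=2p+3$. Using first $\lambda_n\ge\lambda_{d+1}$ and then $\lambda_n\ge\sqrt{\tau_n}/Z_n$ in~\eqref{eq:error}, we obtain
\begin{equation}\label{eq:rough}
b_n=\order{n^a},\qquad \varepsilon_n^2=\order{n^{2a}Z_n\tau_n^{-1/2}}.
\end{equation}

\emph{Step 2: exploration and consistency.}
Fix an integer $m\ge10q$. We bound $\det U_n/\det U_{n-m}$ from both sides. For $k>d$, all eigenvalues of $I+\tau_kU_k^{-1/2}\Pi_kU_k^{-1/2}$ are at least one. Its determinant is therefore at least its quadratic form at $v_k$, which gives
\[
\frac{\det U_{k+1}}{\det U_k}\ \ge\ \frac{\tau_k\norm{\Pi_kv_k}^2}{\lambda_k}\ \ge\ \frac{\sqrt{\tau_k}}{\lambda_k\,b_k^4\,\zeta_k^4}.
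\]
By~\eqref{eq:zeta}, the product $\zeta_{n-m}\cdots\zeta_{n-1}$ has mean at most $c_0^m$. By Markov's inequality and Borel--Cantelli, it is $\order{n^2}$. Multiply the last display over $n-m\le k<n$, and use~\eqref{eq:episodes} and the monotonicity of $\lambda_k$ and $b_k$:
\begin{equation}\label{eq:detlower}
\left(\frac{\sqrt{\tau_n}}{\lambda_n}\right)^m=\order{n^8\,b_n^{4m}\,\frac{\det U_n}{\det U_{n-m}}}.
\end{equation}

For the other side, let $w$ be a unit vector orthogonal to the graph of $K_\star$. As $L_k^\top L_k\succeq I$, we have $\norm{\Pi_kw}\le\norm{L_k^\top w}\le\norm{K_k-K_\star}$. Also $\norm{\Pi_kw}\le1$. By (F1), $\norm{\Pi_kw}=\order{\varepsilon_k}$, whether or not $\varepsilon_k$ is small. Hence~\eqref{eq:rough} gives $w^\top U_nw=\order{n^{2a}Z_n\sqrt{\tau_n}}$, while $\norm{U_n}=\order{\tau_n}$. Hadamard's inequality, in an orthonormal basis containing $q$ such vectors $w$, yields
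\[
\det U_n=\order{\tau_n^p\,\big(n^{2a}Z_n\sqrt{\tau_n}\big)^q}.
\]
Further, $U_{n-m}\succeq\tau_{n-m-1}\Pi_{n-m-1}$ has $p$ eigenvalues that are at least $\tau_{n-m-1}$, so
\[
\det U_{n-m}\ge\tau_{n-m-1}^p\big(\sqrt{\tau_{n-m}}/Z_n\big)^q .
\]
Thus the left side of~\eqref{eq:detlower} is $\order{n^{8+2aq}b_n^{4m}Z_n^{2q}}$. This bound is nondecreasing in $n$, so it also holds for $Z_n^m$. That is, $Z_n^{m-2q}=\order{n^{8+2aq}b_n^{4m}}$. Since $m\ge10q$ is arbitrary,
\begin{equation}\label{eq:Z}
Z_n=\order{n^\delta b_n^5}\qquad\text{for every }\delta>0 .
\end{equation}
By~\eqref{eq:rough} and~\eqref{eq:Z}, $Z_n$ grows at most polynomially. As $\tau_n$ grows exponentially, \eqref{eq:rough} shows that $\varepsilon_n\to0$. So $b_n$ is bounded, and~\eqref{eq:Z} and (F1) give
\begin{equation}\label{eq:explore}
Z_n=\order{n^\delta}\ \text{ for every }\delta>0,\qquad \norm{K_n-K_\star}=\order{\varepsilon_n}\to0 .
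\end{equation}

\emph{Step 3: the state and the noise.}
Subtracting the two state equations gives
\[
x_t=x_t^\star+\int_0^te^{D_\star(t-s)}B_\star(u_s-K_\star x_s)\,\dd s .
\]
The kernel is integrable and $K_n\to K_\star$. Splitting off a bounded initial interval, Young's convolution inequality yields
$\norm{x}_{L^r[0,T]}\le\norm{x^\star}_{L^r[0,T]}+\order{1}+\frac12\norm{x}_{L^r[0,T]}$ for $r=2$ and $r=\infty$. So both bounds in (F3) hold for $x$ too. By (F2), it follows that $\norm{M_k}=\order{\sqrt{\tau_k\log n}}$ for $1\le k<n$. Since $V_n\succeq c_1U_n$,
\[
\rho_n=\order{1+\sqrt{\log n}\,\sum_{k=1}^{n-1}\omega_{k,n}},\qquad\text{where }\omega_{k,n}=\sqrt{\tau_k}\,\norm{U_n^{-1/2}L_k}.
\]
We bound these weights in two ways. From $\tau_kL_kL_k^\top\preceq\norm{L_k}^2U_n$ we get $\omega_{k,n}\le\norm{L_k}=\order{1}$. Comparing $L_k$ with $L_{n-1}$, and using~\eqref{eq:rough} and~\eqref{eq:explore} with $\delta=1$, we also get
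\[
\omega_{k,n}\le\sqrt{\frac{\tau_k}{\tau_{n-1}}}\;\omega_{n-1,n}+\sqrt{\frac{\tau_k}{\lambda_n}}\;\norm{K_k-K_{n-1}}
=\order{n^{a+1}(\tau_k/\tau_n)^{1/4}}.
\]
Use the first bound when $n-k\le 4(a+1)\log n/\log(1+\underline\beta)$. By~\eqref{eq:episodes}, the second bound sums to $\order{1}$ over the other $k$. Hence $\sum_k\omega_{k,n}=\order{\log n}$ and $\rho_n^2=\order{\log^3n}$. Now~\eqref{eq:error} and~\eqref{eq:explore} give
\begin{equation}\label{eq:gain}
\norm{K_n-K_\star}^2=\order{n^\delta\tau_n^{-1/2}}\qquad\text{for every }\delta>0 .
\end{equation}

\emph{Step 4: the regret.}
Apply It\^o's formula to $x_t^\top P_\star x_t$ and to ${x_t^\star}^\top P_\star x_t^\star$, use~\eqref{eq:square} at $\theta_\star$, and subtract:
\[
\Reg(T)=\int_0^T\norm{u_t-K_\star x_t}^2\dd t+{x_T^\star}^\top P_\star x_T^\star-x_T^\top P_\star x_T+2\int_0^T(x_t-x_t^\star)^\top P_\star C\,\dd W_t .
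\]
Since $x$ and $x^\star$ both satisfy (F3), the boundary terms are $\order{\sqrt T}$, and by (F2) the stochastic integral is $\order{\sqrt{T\log\log T}}$. For $\tau_n\le T<\tau_{n+1}$, \eqref{eq:gain} bounds the first integral by
\[
\sum_{k=0}^n\norm{K_k-K_\star}^2\int_0^{\tau_{k+1}}\norm{x_t}^2\dd t
=\order{n^\delta\sum_{k=1}^n\sqrt{\tau_k}}=\order{\sqrt T\log^\delta T}.
\]
As $\delta>0$ is arbitrary, this proves~\eqref{eq:main}.\hfill$\square$

\section{Auxiliary Results}\label{app:aux}

Lemma~\ref{lem:angle} says that the gain of a perturbed model rarely misses a given direction, wherever the perturbation is centered. Lemma~\ref{lem:episode} bounds the information and the noise in one episode, uniformly over stabilizing gains and initial states.

\begin{lemm}\label{lem:angle}
Let $v\in\R^d$ be a unit vector and let $\sigma,\gamma>0$. Suppose that the random $p\times d$ matrix $\theta$ has a density, and that the conditional density of each entry given the others is at most $\gamma/\sigma$. Then
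\[
\E\left[\frac{1}{1+\norm{\theta}}\left(\frac{\sigma}{\norm{\Pi_\theta v}}\right)^{1/2}\right]\le\sqrt\pi\,(1+8pd\gamma).
\]
\end{lemm}

\begin{proof}
Let $\psi(\theta)\in[0,\pi/2]$ be the angle between $v$ and $\ker\theta$. Let $\psi_0$ be the angle between $v$ and $\{0\}\times\R^q$. We first show that every stabilizable $\theta$ satisfies
\begin{equation}\label{eq:angle}
|\psi(\theta)-\psi_0|\le\pi\norm{\Pi_\theta v}.
\end{equation}
By~\eqref{eq:square}, the map $(x,u)\mapsto u-K_\theta x$ is an isometry from $\ker\theta$ into $\R^q$. It is onto because $\dim\ker\theta\ge q$. A unit vector orthogonal to the graph of $K_\theta$ has the form $w=(-K_\theta^\top\xi,\xi)$, so that $w^\top y=\xi^\top(u-K_\theta x)$. Maximizing over unit $y\in\ker\theta$ shows that the projection of $w$ onto $\ker\theta$ has length $\norm{\xi}$. Hence $w$ makes the same angle with $\ker\theta$ as with $\{0\}\times\R^q$. Some such $w$ lies at angle $\arcsin\norm{\Pi_\theta v}\le\frac\pi2\norm{\Pi_\theta v}$ from $v$, and the triangle inequality for angles gives~\eqref{eq:angle}.

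Next we show that $\psi(\theta)$ is spread out. The matrices of rank $p$ with $0<\psi<\pi/2$ form an open set of full measure, on which $\psi$ is smooth. On this set it has two properties.

First, on a line along which only the entry $\theta_{ij}$ varies, $\psi$ is constant or takes each value at most twice. Indeed, $\cos\psi$ is the distance from $v$ to the row space of $\theta$. So $\cos^2\psi$ is the Gram determinant of $v$ and the rows of $\theta$, divided by that of the rows alone. By the Cauchy--Binet formula, both have degree at most two in $\theta_{ij}$.

Second, $\sum_{i,j}|\partial_{ij}\psi|\ge1/\norm{\theta}$. To see this, let $O_s$ rotate $v$ away from $\ker\theta$ by the angle $s$, in the plane spanned by the projections of $v$ onto $\ker\theta$ and its orthogonal complement. Then $\psi(\theta O_s)=\psi(\theta)+s$ for small $s$, while every entry of $\theta O_s$ moves at speed at most $\norm{\theta}$.

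For a Borel function $g\ge0$, use the second property, and then change variables along each coordinate line by the first:
\[
\E\,\frac{g(\psi)}{\norm{\theta}}\le\sum_{i,j}\E\big[g(\psi)\,|\partial_{ij}\psi|\big]\le pd\cdot\frac{2\gamma}{\sigma}\int_\R g(s)\,\dd s .
\]
Take $g(s)=(\sigma/|s-\psi_0|)^{1/2}$ for $|s-\psi_0|\le\sigma$, and $g=0$ elsewhere. Its integral is $4\sigma$, and~\eqref{eq:angle} gives $(\sigma/\norm{\Pi_\theta v})^{1/2}\le\sqrt\pi\,(1+g(\psi))$. The claim follows.
\end{proof}

\begin{lemm}\label{lem:episode}
Suppose that $D=A_\star+B_\star K$ is Hurwitz, and let $\dd x_t=Dx_t\,\dd t+C\,\dd W_t$ with any deterministic $x_0$. For $h\ge2p$, put $G=\int_0^hx_tx_t^\top\dd t$ and $M=\int_0^hx_t\,\dd W_t^\top$. There is a constant $c$, depending only on $p$, $\theta_\star$, and $C$, such that:
\begin{itemize}
\item[(i)] $LGL^\top\succeq h\Pi/c$ with probability at least $1-c/h$;
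\item[(ii)] for each integer $N\ge2p$, $\norm{G^{-1/2}M}\le cN^{p+1}$ with probability at least $1-c/N$.
\end{itemize}
\end{lemm}

\begin{proof}
Let $\Gamma_t=\int_0^te^{Dr}CC^\top e^{D^\top r}\dd r$ be the covariance of $x_t$. Fix an integer $N\ge2p$ and put $s=h/N$. Both parts will follow once we show that, with probability at least $1-64p^3/N$,
\begin{equation}\label{eq:gram}
4^{p+1}G\succeq h\,\Gamma_s\qquad\text{and}\qquad4^{p+1}G\succeq hN^{-2p}\,\Gamma_h .
\end{equation}
On $L^2[0,h]$, let $\mathsf J$ be the delay $(\mathsf Jf)(t)=f(t-s)$, with $f=0$ at negative times. Define the real filter $\mathsf H=\prod_{i=1}^p(1-\nu_i\mathsf J)$, where $\nu_1,\dots,\nu_p$ are the eigenvalues of $e^{Ds}$. Since $|\nu_i|\le1$, $\norm{\mathsf J}\le1$, and $\mathsf J^N=0$, we have $\norm{\mathsf H}\le2^p$ and $\norm{\mathsf H^{-1}}\le N^p$.

Let $\mathsf H$ act entrywise, and let $\kappa$ be the image of $t\mapsto e^{Dt}$. By the Cayley--Hamilton theorem for $e^{Ds}$, $\kappa(t)=0$ for $t\ge ps$. Therefore
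\[
\eta_t:=(\mathsf Hx)(t)=\int_{t-ps}^t\kappa(t-r)\,C\,\dd W_r\qquad(ps\le t\le h).
\]
These centered Gaussian vectors share the covariance $\Sigma=\int_0^h\kappa CC^\top\kappa^\top\dd t$, and $\eta_t,\eta_{t'}$ are independent when $|t-t'|\ge ps$. The equality $\kappa(t)=e^{Dt}$ on $[0,s)$, the bound on $\mathsf H^{-1}$, and the bound on $\mathsf H$ give, respectively,
\[
\Sigma\succeq\Gamma_s\succ0,\qquad \Sigma\succeq N^{-2p}\Gamma_h,\qquad \int_{ps}^h\eta_t\eta_t^\top\dd t\preceq4^pG .
\]
The matrix $\int_{ps}^h\Sigma^{-1/2}\eta_t\eta_t^\top\Sigma^{-1/2}\dd t$ has mean $(h-ps)I\succeq hI/2$, and each of its entries has variance at most $4psh$. By Chebyshev's inequality in the Frobenius norm, it dominates $hI/4$ with probability at least $1-64p^3/N$. In that case $4^{p+1}G\succeq h\Sigma$, which proves~\eqref{eq:gram}.

For (i), take $N=\lceil h\rceil$, so that $1/2\le s\le1$. Let $Y=(L^\top L)^{-1}$. Then $\norm{LY}^2=\norm{Y}\le1$, and $D=\theta_\star L$ gives $\norm{DY}\le\norm{\theta_\star}$. Integrating the derivative of $r\mapsto(s-r)e^{Dr}Ye^{D^\top r}$ over $[0,s]$, we get
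\[
sY=\int_0^se^{Dr}\left[Y-(s-r)(DY+YD^\top)\right]e^{D^\top r}\dd r\preceq(1+2\norm{\theta_\star})\,\norm{C^{-1}}^2\,\Gamma_s .
\]
Since $LYL^\top=\Pi$, the first inequality in~\eqref{eq:gram} yields (i).

For (ii), write $x_t=\mu_t+z_t$ with $\mu_t=\E x_t$, and let $\bar G=\int_0^h\mu_t\mu_t^\top\dd t+h\Gamma_h\succeq\E G$. From $\Gamma_t\preceq\Gamma_h$ and the It\^o isometry,
\[
\E\tr\Big((h\Gamma_h)^{-1}\int_0^hz_tz_t^\top\dd t\Big)\le p,\qquad
\E\norm{\bar G^{-1/2}M}_F^2=p\tr(\bar G^{-1}\E G)\le p^2 .
\]
By Markov's inequality, outside an event of probability at most $(p+p^2)/N$, we have $\int_0^hz_tz_t^\top\dd t\preceq Nh\Gamma_h$ and $\norm{\bar G^{-1/2}M}^2\le N$. Suppose that~\eqref{eq:gram} holds as well. Since $\mu_t\mu_t^\top\preceq2x_tx_t^\top+2z_tz_t^\top$,
\[
\bar G\preceq2G+(2N+1)\,h\Gamma_h\preceq4^{p+2}N^{2p+1}G .
\]
Hence $\norm{G^{-1/2}M}^2\le4^{p+2}N^{2p+2}$, which is (ii).
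\end{proof}

\end{document}
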